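# A SHORT PROOF OF ROBUSTNESS FOR FACILITY LOCATION WITH SAMPLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In online facility location with samples, clients are drawn from unknown distributions, and the algorithm sees one possibly noisy sample from each distribution in advance. Anonymous (2027) showed that their algorithm ROBUST-ONLINE is $O(\log\ell/\log\log\ell)$-competitive, where $\ell$ measures either distributional or adversarial noise. We give a short, self-contained proof of this theorem for the same algorithm, with arbitrary opening costs and unknown $\ell$. The main idea is to analyze only the clean sample, and to let the noise enter through a single number: the position of the first corrupted entry in a random order. One argument then covers both noise models, even if the adversary sees the online input before corrupting the sample.

## 1 INTRODUCTION

Facility location is a standard model for clustering data that arrives over time. Each client must be connected on arrival to an open facility, and the algorithm pays for both openings and connections. For $n$ clients in worst-case order, the best competitive ratio is $\Theta(\log n/\log\log n)$ (Meyerson, 2001; Fotakis, 2008). Historical data can remove this loss. For independent clients and uniform opening costs, one sample from each client's distribution suffices for a constant ratio (Gupta et al., 2024).

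Anonymous (2027) made this guarantee robust. Their algorithm simulates Meyerson's algorithm on a shuffled copy of the sample, and buys the simulated facilities only as fast as it spends on real clients. They prove that its ratio is $O(\log\ell/\log\log\ell)$ under sample error $\ell$, and that this is optimal.

Most of their upper-bound proof concerns the prefix of the shuffled sample that precedes the first corruption. An adversary who has seen the sample can bias this prefix. They control the bias with a stochastic-distortion lemma, and treat distributional noise by a separate argument. Altogether, the proof uses thirteen auxiliary statements and Meyerson's random-order theorem.

We show that the distribution of the prefix never has to be studied. Imagine that the simulation is run to completion on the *clean* sample. Let $\Gamma_r$ be the cost of serving each real client separately, given the facilities that this run has opened before step $r$. The average $\bar\Gamma$ of $\Gamma_1,\dots,\Gamma_n$ does not involve the noise, and its expectation is $O(\mathbb E[\mathrm{OPT}])$. The actual simulation agrees with the clean one until the first corrupted position $\tau$. Since $\Gamma_r$ is nonincreasing,

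$$\Gamma_\tau\le \frac n\tau\,\bar\Gamma$$

in every outcome, whatever the adversary does. Meyerson's algorithm absorbs the factor $n/\tau$ at a price of $O(a)\cdot\mathrm{OPT}$ whenever $a^a\ge n/\tau$, and a union bound controls $\tau$.

**Our Contributions.** The proof consists of five short lemmas and a final calculation. It uses no earlier result on facility location.

- **One Argument for Both Noise Models.** The inequality above replaces the stochastic-distortion lemma and both model-specific analyses of the prefix (Section 3.3).
- **A Short Analysis of Meyerson's Algorithm.** We prove a ball lemma for nonuniform costs in which each cost class is charged only until its first opening. Both guarantees that we need for Meyerson's algorithm follow from it (Section 3.2).
- **A Stronger Adversary.** The same proof allows the corruptions to depend on the online input, and allows both kinds of noise at once.

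### 1.1 RELATED WORK

**Online facility location.** Meyerson (2001) introduced three devices that we use: waiting for a first opening, dividing an optimal cluster into rings, and charging the far clients of a cluster to the near ones in random order. Rings with a nonconstant ratio of radii come from Fotakis (2008). Our Lemmas 3.2–3.4 are versions of Lemmas B.1, 3.2 and 3.3 of Anonymous (2027), and the proof of Lemma 3.2 is essentially theirs. The positive-part charge in our ball lemma is related to the excess charge of Huang & Jiang (2026). Grandoni et al. (2026) also sum charges over cost classes so that distances telescope. Much better random-order constants than ours are known (Kaplan et al., 2023; Huang & Jiang, 2026; Peng & Tang, 2026).

**Algorithms with samples.** The closest work is Anonymous (2027). The algorithm and the theorem are theirs, as is the plan of splitting the online run when it can first afford the uncorrupted prefix. Charging a real client to an identically distributed sample, as in Lemma 3.6, is due to Gupta et al. (2024).

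Hebbar et al. (2026) study corruptions in a different model, where the sample is a random subset of a fixed input, and obtain tight bounds there for facility location and other problems. They also use the prefix before the first corruption, a budget rule, and averaging over prefixes. Their set cover analysis has an additive trade-off of the same form as Lemma 3.4, and it handles the bias of the prefix with a near-uniformity lemma.

**Robust statistics.** Blanc & Valiant (2024) show in general that subsampling limits the power of an adaptive adversary. Our argument is similar in spirit, but does not use their theorem.

**Roadmap.** Section 2 defines the problem and puts the two noise models in a common form. Section 3 contains the entire proof. Section 4 has closing remarks.

## 2 PRELIMINARIES

Let $(V,d)$ be a metric space, and let $\mathcal F\subseteq V$ be a finite nonempty set of facilities with opening costs $c_f\ge1$. For a collection $Y$ of clients, counted with multiplicity, define

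$$\mathrm{OPT}(Y):=\min_{F\subseteq\mathcal F}\Big\{\sum_{f\in F}c_f+\sum_{v\in Y}d(v,F)\Big\}.$$

A *cluster* is the set of clients assigned to one facility, its *center*, in a fixed optimal solution. We write $x^+=\max\{x,0\}$ and $d(v,\varnothing)=\infty$.

The online input $X=(v^1,\dots,v^n)$ has independent entries $v^i\sim D_i$. The algorithm receives a sample $\hat X=(\hat v^1,\dots,\hat v^n)$ beforehand. It is told neither the distributions nor the sample error $\ell$, and its own randomness is independent of the input and the samples.

**Distributional Noise.** The entries $\hat v^i\sim\hat D_i$ are independent of each other and of $X$, and $\ell=\sum_i\|D_i-\hat D_i\|_1$.

**Adversarial Noise.** An adversary inspects an independent copy $\tilde X$ of $X$, and forms $\hat X$ by replacing $\ell$ of its entries.

**A Common Form.** We use only the following property. There is a *clean sample* $\tilde X=(\tilde v^1,\dots,\tilde v^n)$, independent of $X$ and distributed like $X$, such that

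$$\mathbb E\big[\,|Z|\;\big|\;X\big]\le\ell,\qquad\text{where } Z:=\{i:\hat v^i\ne\tilde v^i\}.\tag{1}$$

This is immediate for adversarial noise. For distributional noise, draw each pair $(\tilde v^i,\hat v^i)$ from a maximal coupling of $D_i$ and $\hat D_i$, independently of the other pairs and of $X$. Then $i\in Z$ with probability $\frac12\|D_i-\hat D_i\|_1$, which gives (1).

## 3 ROBUSTNESS OF FACILITY LOCATION WITH SAMPLES

For $x\ge0$, let $\alpha(x)$ be the least positive integer $a$ with $a^a\ge x$. Thus $\alpha(x)$ is bounded for bounded $x$, and $\alpha(x)=\Theta(\log x/\log\log x)$ as $x\to\infty$.

**Theorem 3.1** (Sample robustness)**.** *Under (1), and hence in both noise models, the expected cost of* ROBUST-ONLINE *is $O(\alpha(\ell))\cdot\mathbb E[\mathrm{OPT}(X)]$.*

We recall the algorithm in Section 3.1, analyze its subroutine in Section 3.2, and prove the theorem in Section 3.3.

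### 3.1 THE ROBUST-ONLINE ALGORITHM

**Meyerson's algorithm.** The *type* of a facility $f$ is $\lfloor\log_2c_f\rfloor$, and $s$ is the largest type. Let $\mathcal F_{\le j}$ be the set of facilities of type at most $j$, so that $\mathcal F_{\le-1}=\varnothing$. Suppose that client $v$ arrives when the set $F_{<v}$ is open. Define

$$\delta_j:=d(v,F_{<v}\cup\mathcal F_{\le j})\quad(-1\le j\le s),\qquad p_j:=\min\Big\{\frac{\delta_{j-1}-\delta_j}{2^j},\,1\Big\}\quad(0\le j\le s),$$

with $\infty-\infty=0$. Independently for each $j$, the client opens its nearest type-$j$ facility with probability $p_j$. It then connects to the nearest open facility. Ties are broken by a fixed rule.

Two facts follow from the definition. First, if $p_j>0$, then the nearest type-$j$ facility is at distance $\delta_j=d(v,\mathcal F_{\le j})$ from $v$. Second, for $j\le k$,

$$\delta_j=\delta_k+\sum_{j<i\le k}2^ip_i\qquad\text{if $\delta_k<\infty$ and $p_i<1$ for all $j<i\le k$.}\tag{2}$$

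**Offline simulation (RO).** Choose a uniformly random permutation $\pi$ of $[n]$, and simulate Meyerson's algorithm on $\hat v^{\pi(1)},\dots,\hat v^{\pi(n)}$, starting with nothing open. For $0\le r\le n$, let $F^{\rm RO}_r$ and $C^{\rm RO}_r$ be its facility set and total cost after $r$ steps. Nothing is bought at this stage.

**Online phase (ON).** Start with nothing open and $B_0=0$. For $t=1,\dots,n$:

1. Serve $v^t$ by one step of Meyerson's algorithm. Let $B_t$ be the total cost of these steps so far.
2. Open every facility of $F^{\rm RO}_r$ that is not yet open, where $r$ is the largest index with $C^{\rm RO}_r\le B_t$.

The sets $F^{\rm RO}_r$ are nested, so step 2 costs at most $B_n$ in total. The whole algorithm therefore costs at most $2B_n$.

### 3.2 TWO MEYERSON GUARANTEES

The cheapest way to serve a point $v$ when $F$ is open costs

$$\kappa_F(v):=\min_{f\in\mathcal F}\big\{\mathbf 1\{f\notin F\}\,c_f+d(v,f)\big\}.$$

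This quantity does not increase as $F$ grows. It is at most $\mathrm{OPT}(Y)$ for any $Y$ containing $v$, and the triangle inequality gives

$$\kappa_F(u)\le\kappa_F(v)+d(u,v).\tag{3}$$

A *run* is an execution of Meyerson's algorithm on a fixed client sequence, starting from some open set $F_0$. Between arrivals, further facilities may be opened for free, in any way determined by the past. The *charge* of a client $v$ in a run is

$$\kappa(v):=\kappa_{F_{<v}}(v).$$

The run always pays at least $\kappa(v)$ for $v$. Our first lemma is a converse in expectation, which lets us work with charges from then on.

**Lemma 3.2** (Single step)**.** *Conditioned on the past, the expected cost of serving $v$ is at most $6\kappa(v)$.*

*Proof.* Put $Q=\delta_s+\sum_{i=0}^s2^ip_i$. The expected opening cost is at most $2Q$. Let $j$ be the largest type with $p_j=1$, or $j=-1$ if there is none. The connection cost is at most $\delta_j$, and $\delta_j\le Q$ by (2). It remains to show that $Q\le2\kappa(v)$.

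Let $f$ attain the minimum defining $\kappa(v)$. If $f$ is open, then summing $2^ip_i\le\delta_{i-1}-\delta_i$ over all $i$ gives $Q\le\delta_{-1}\le\kappa(v)$. Otherwise, let $k$ be the type of $f$. Summing the same inequality over $i>k$ gives

$$Q\le\delta_k+\sum_{i=0}^k2^i\le d(v,f)+2c_f\le2\kappa(v).\qquad\square$$

**Lemma 3.3** (Ball charge)**.** *Let $S$ be a fixed set of clients in a run, all within distance $R$ of a facility $g$. Then*

$$\mathbb E\sum_{v\in S}\big(\kappa(v)-5R\big)^+\le4c_g.$$

*Proof.* Let $k$ be the type of $g$. When $v\in S$ arrives, call a type $i\in\{0,\dots,k\}$ *fresh* if no earlier client of $S$ has opened a facility of type $i$. Put

$$W(v):=\sum_{i\text{ fresh}}2^ip_i,$$

where the $p_i$ are the opening probabilities of $v$. For each $i$, at most one client of $S$ opens a type-$i$ facility while $i$ is fresh. The expected number of such clients is $\mathbb E\sum_{v\in S}p_i\mathbf 1\{i\text{ fresh}\}$, so

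$$\mathbb E\sum_{v\in S}W(v)\le\sum_{i=0}^k2^i\le2c_g.$$

It therefore suffices to prove that $\kappa(v)\le5R+2W(v)$ for every $v\in S$.

Let $j\le k$ be the largest type that is not fresh or has $p_j=1$, with $j=-1$ if there is none. Every type $i$ with $j<i\le k$ is fresh and has $p_i<1$. Since $\delta_k\le d(v,g)\le R$, identity (2) gives

$$\delta_j\le R+\sum_{j<i\le k}2^ip_i\le R+W(v).\tag{4}$$

There are three cases.

- **$j=-1$.** Then $\kappa(v)\le\delta_{-1}\le R+W(v)$.
- **Type $j$ is fresh.** Then $p_j=1$, so a type-$j$ facility lies at distance $\delta_j$ from $v$. By the first inequality in (4), $\kappa(v)\le2\cdot2^jp_j+\delta_j\le R+2W(v)$.
- **Type $j\ge0$ is not fresh.** Then an earlier client $u\in S$ opened a facility at distance $d(u,\mathcal F_{\le j})$ from $u$. Since $d(u,v)\le2R$,
$$\delta_{-1}\le2R+d(u,\mathcal F_{\le j})\le4R+d(v,\mathcal F_{\le j}).$$
As $\delta_j=\min\{\delta_{-1},d(v,\mathcal F_{\le j})\}$, we get $\kappa(v)\le\delta_{-1}\le4R+\delta_j\le5R+W(v)$. $\square$

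We apply Lemma 3.3 twice. For arbitrary arrival order we use $a$ balls per cluster, and for random order we use one.

**Lemma 3.4** (Arbitrary order)**.** *For every run on a sequence $Y$ with initial set $F_0$, and every integer $a\ge1$,*

$$\mathbb E\sum_{v\in Y}\kappa(v)\le5a\cdot\mathrm{OPT}(Y)+5a^{-a}\sum_{v\in Y}\kappa_{F_0}(v).$$

*Proof.* Fix a cluster $C$ with center $g$, and write $d_v=d(v,g)$. For $1\le i\le a$, let

$$R_i=a^{-i}\kappa_{F_0}(g),\qquad S_i=\{v\in C:d_v\le R_i\}.$$

We claim that every $v\in C$ satisfies

$$\kappa(v)\le5a\,d_v+5a^{-a}\kappa_{F_0}(v)+\sum_{i:\,v\in S_i}\big(\kappa(v)-5R_i\big)^+.\tag{5}$$

If $v\notin S_1$, then (3) gives $\kappa(v)\le\kappa_{F_0}(g)+d_v\le(a+1)d_v$, and (5) holds. Otherwise, take the largest $i$ with $v\in S_i$. If $i<a$, then $R_i=aR_{i+1}<a\,d_v$. If $i=a$, then $R_i\le a^{-a}(\kappa_{F_0}(v)+d_v)$ by (3). In both cases, (5) follows from $\kappa(v)\le5R_i+(\kappa(v)-5R_i)^+$.

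Sum (5) over $v\in C$. By Lemma 3.3, each of the $a$ balls contributes at most $4c_g$ in expectation. Summing over clusters proves the lemma. $\square$

**Lemma 3.5** (Random order)**.** *If Meyerson's algorithm processes $Y$ in uniformly random order, with no initial or free facilities, then $\mathbb E\sum_{v\in Y}\kappa(v)\le25\,\mathrm{OPT}(Y)$.*

*Proof.* Fix a cluster $C$ with center $g$, size $m$, and connection cost $A=\sum_{v\in C}d(v,g)$. Let $R=4A/m$ and $S=\{v\in C:d(v,g)\le R\}$. At most $m/4$ clients of $C$ lie outside $S$.

List $C$ in arrival order as $u_1,\dots,u_m$, and put

$$x_r:=\big(\kappa_{F_{<u_r}}(g)-6R\big)^+.$$

The sequence $x_r$ is nonincreasing. If $u_r\in S$, then $x_r\le(\kappa(u_r)-5R)^+$ by (3).

Let $r\le\lceil m/2\rceil$. Condition on the set of positions occupied by $C$ and on everything that happens before $u_r$ arrives. This fixes $x_r$, and leaves $u_r$ uniform among $m-r+1\ge m/2$ clients. Hence $u_r\in S$ with conditional probability at least $1/2$. It follows that

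$$\mathbb E\sum_{r=1}^mx_r\le2\,\mathbb E\sum_{r=1}^{\lceil m/2\rceil}x_r\le4\,\mathbb E\sum_{r=1}^{m}x_r\mathbf 1\{u_r\in S\}\le16c_g,$$

where the last step applies Lemma 3.3 to each fixed order.

Finally, (3) gives $\kappa(u_r)\le x_r+6R+d(u_r,g)$. The expected total charge of $C$ is thus at most $16c_g+25A$. Sum over clusters. $\square$

### 3.3 ROBUSTNESS ANALYSIS

Define the *clean run* to be Meyerson's algorithm on $\tilde v^{\pi(1)},\dots,\tilde v^{\pi(n)}$, with the same permutation as RO and the same random numbers at each step. Let $\tilde C$ be its total cost, and let $\tilde F_{<r}$ be its facility set just before step $r$. Put

$$\Gamma_r:=\sum_{i=1}^n\kappa_{\tilde F_{<r}}(v^i),\qquad\bar\Gamma:=\frac1n\sum_{r=1}^n\Gamma_r.$$

These quantities are defined without reference to the noisy sample.

**Lemma 3.6** (Clean-run bounds)**.** *We have $\mathbb E[\tilde C]\le150\,\mathbb E[\mathrm{OPT}(X)]$ and $\mathbb E[\bar\Gamma]\le50\,\mathbb E[\mathrm{OPT}(X)]$.*

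*Proof.* Let $e_r=\mathbb E[\kappa_{\tilde F_{<r}}(\tilde v^{\pi(r)})]$ be the expected charge at step $r$. Since $\tilde X$ is distributed like $X$, Lemma 3.5 gives $\sum_re_r\le25\,\mathbb E[\mathrm{OPT}(X)]$. The first bound now follows from Lemma 3.2.

For the second, fix $r$. Condition on $\pi(1),\dots,\pi(r-1)$, on the clean samples with these indices, and on the random numbers of the first $r-1$ steps. This fixes $\tilde F_{<r}$. For every $t\ge r$, the points $v^{\pi(t)}$ and $\tilde v^{\pi(r)}$ have the same conditional distribution, namely the average of the $D_i$ over the unused indices. Hence

$$\mathbb E\big[\kappa_{\tilde F_{<r}}(v^{\pi(t)})\big]=e_r\qquad(t\ge r).$$

For $t<r$, we have $\tilde F_{<t}\subseteq\tilde F_{<r}$, so the same expectation is at most $\mathbb E[\kappa_{\tilde F_{<t}}(v^{\pi(t)})]=e_t$. Summing over $t$ gives $\mathbb E[\Gamma_r]\le ne_r+\sum_te_t$. Averaging over $r$ gives $\mathbb E[\bar\Gamma]\le2\sum_te_t$. $\square$

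*Proof of Theorem 3.1.* Let $K=\sum_t\kappa(v^t)$ be the total charge of ON. Conditioned on $X$ and the simulation, ON is a run whose free facilities are those of step 2. By Lemma 3.2, the expected cost of the algorithm is at most $2\,\mathbb E[B_n]\le12\,\mathbb E[K]$.

**The first corruption.** Let $\tau$ be the first position with $\pi(\tau)\in Z$, and let $\tau=n$ if $Z=\varnothing$. The simulation and the clean run coincide before step $\tau$, so

$$F^{\rm RO}_{\tau-1}=\tilde F_{<\tau},\qquad C^{\rm RO}_{\tau-1}\le\tilde C.\tag{6}$$

Define the random integer $a:=\alpha(n/\tau)$. Since $\Gamma_1\ge\dots\ge\Gamma_n\ge0$, every outcome satisfies

$$a^{-a}\,\Gamma_\tau\le\frac\tau n\,\Gamma_\tau\le\bar\Gamma.\tag{7}$$

For an integer $k\ge1$, the event $a>k$ means that $\tau<nk^{-k}$. This requires some index of $Z$ to occupy a position less than $nk^{-k}$. The permutation is independent of $(X,Z)$, so a union bound and (1) give $\Pr[a>k\mid X]\le\ell k^{-k}$. For $k\ge\alpha(\ell)$ we have $k^k\ge2^{k-\alpha(\ell)}\ell$. Therefore

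$$\mathbb E[a\mid X]=\sum_{k\ge0}\Pr[a>k\mid X]\le\alpha(\ell)+\sum_{k\ge\alpha(\ell)}2^{\alpha(\ell)-k}=\alpha(\ell)+2.\tag{8}$$

Let $t^*$ be the first $t\in[n]$ with $B_t\ge C^{\rm RO}_{\tau-1}$, and let $t^*=n$ if there is none.

**Up to $t^*$.** Each charge is at most the cost paid for that client, and is also at most $\mathrm{OPT}(X)$. By the choice of $t^*$ and (6),

$$\sum_{t\le t^*}\kappa(v^t)\le B_{t^*-1}+\mathrm{OPT}(X)\le\tilde C+\mathrm{OPT}(X).\tag{9}$$

**After $t^*$.** Condition on $X$, both samples, all randomness of RO, and the history of ON through the stopping time $t^*$. This fixes $a$, $\tau$ and every $\Gamma_r$, and leaves the later random numbers of ON independent and uniform.

If $t^*<n$, then by step 2 and (6), the rest of ON is a run whose initial set contains $\tilde F_{<\tau}$. Its clients form a subsequence of $X$, so their optimum is at most $\mathrm{OPT}(X)$. By Lemma 3.4 and (7), the conditional expectation of $\sum_{t>t^*}\kappa(v^t)$ is at most

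$$5a\cdot\mathrm{OPT}(X)+5a^{-a}\,\Gamma_\tau\le5a\cdot\mathrm{OPT}(X)+5\bar\Gamma.\tag{10}$$

If $t^*=n$, the sum is empty and the same bound holds.

**Combining the bounds.** Take expectations in (9) and (10), and apply (8) and Lemma 3.6:

$$\begin{aligned}\mathbb E[K]&\le\mathbb E[\tilde C]+\mathbb E[\mathrm{OPT}(X)]+5\,\mathbb E\big[\mathbb E[a\mid X]\cdot\mathrm{OPT}(X)\big]+5\,\mathbb E[\bar\Gamma]\\&\le\big(5\alpha(\ell)+411\big)\,\mathbb E[\mathrm{OPT}(X)].\end{aligned}$$

The expected cost of the algorithm is at most $12\,\mathbb E[K]$, which proves the theorem. $\square$

## 4 CLOSING REMARKS

The noise bound (1) is used only in the union bound leading to (8). It still holds if the adversary sees $X$ before choosing its $\ell$ replacements. It also holds, with the two errors added, if a sample from inaccurate distributions is then corrupted adversarially. Theorem 3.1 therefore covers both settings.

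The saving over the earlier proof comes from choosing $a$ after $\tau$ is known, which is allowed because $a$ appears only in the analysis. As a result, we need no bound on $\mathbb E[\Gamma_\tau]$, and the dependence between $\tau$ and the clean run plays no role. We have not optimized constants. The matching lower bound is a separate result (Anonymous, 2027, Theorem B.11), which we do not reprove.
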